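\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title[The $3$-neighbour TSP on a Halin graph]{A short proof that the $3$-neighbour Travelling Salesman Problem on a Halin graph is solvable in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the $k$-neighbour Travelling Salesman Problem, TSP($k$), a tour pays for each of its edges and for each pair of edges lying on a common subpath of at most $k$ edges. Woods, Punnen and Stephen proved that TSP(3) can be solved in $O(n)$ time on a Halin graph with $n$ nodes, when arithmetic operations and cost look-ups take constant time. We give a short, self-contained proof. Tours are encoded as binary vectors, and the best vector is found by one recurrence on $4\times4$ matrices, applied at every internal node of the tree. The same proof solves TSP($k$) on a Halin graph in $O(8^kn)$ time, which is polynomial for $k=O(\log n)$. We do not obtain the bound $O(n2^{(k-1)/2})$ that those authors announced without proof. We show that it would yield an $O(N2^{3N/4})$ algorithm for binary quadratic programming in $N$ variables with arbitrary coefficients.
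\end{abstract}

\maketitle

\section{Introduction}

In the Travelling Salesman Problem (TSP), the cost of an edge does not depend on the route by which it is reached. Some models need more memory than this. The time that a vehicle spends on one leg of a journey may depend on its last few turns~\cite{WPS}, and costs on consecutive edges also arise in bioinformatics~\cite{JM}.

Let $G$ be an undirected graph on $n$ nodes, with a cost $c(e)$ for each edge and a cost $q(e,f)=q(f,e)$ for each pair of distinct edges. For a tour (Hamiltonian cycle) $\tau$, let $\delta(k,\tau)$ be the set of pairs of distinct edges that lie on a common subpath of $\tau$ with at most $k$ edges. The \emph{$k$-neighbour TSP}~\cite{Woods,WPS} is
\begin{eqnarray*}
\mathrm{TSP}(k): &\text{Minimize}& \cost(\tau)=\sum_{e\in\tau}c(e)+\sum_{\{e,f\}\in\delta(k,\tau)}q(e,f)\\
&\text{Subject to}& \tau\text{ is a tour of }G.
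\end{eqnarray*}
We count unordered pairs; counting ordered pairs amounts to doubling $q$. The case $k=1$ is the ordinary TSP. For $k>\lfloor n/2\rfloor$ all pairs of edges of $\tau$ are counted, which gives the \emph{Quadratic TSP} (QTSP). In all time bounds, an arithmetic operation, a comparison or the look-up of a cost is one step.

On Halin graphs, Cornu\'ejols, Naddef and Pulleyblank~\cite{CNP} solved the TSP by repeatedly contracting fans. Phillips, Punnen and Kabadi~\cite{PPK} handled the bottleneck version by storing penalties at the contracted nodes. Woods~\cite{Woods} showed that QTSP is NP-hard on these graphs, and the main theorem of Woods, Punnen and Stephen~\cite{WPS} is that TSP(3) can still be solved on them in $O(n)$ time. Their proof, the only one known to us, keeps 24 penalties at each contracted node, subject to compatibility conditions between adjacent nodes. It uses eight update formulas, a further recursion over pseudo-fans to evaluate them, and a separate procedure for wheels. They also state an extension to $k=O(\log n)$, with the details omitted.

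In this paper we prove their theorem without contractions or a case analysis of traversals. A tour visits the leaves in cyclic order and has two ways to go from one leaf to the next, so it is a binary vector. Feasibility is one equation for each internal node, and the cost is a sum of terms that each depend on three consecutive bits. One $4\times4$ matrix for each node of the tree then suffices, and the same recurrence computes it at every internal node. With larger matrices the proof solves TSP($k$) on a Halin graph in $O(8^kn)$ time, which establishes the extension to $k=O(\log n)$. The sharper bound $O(n2^{(k-1)/2})$ is announced in~\cite{WPS} without proof. We do not prove it, and Theorem~\ref{thm:bqp} gives a reason to treat it with caution.

Several ingredients come from earlier work. Processing the tree from the leaves inward goes back to~\cite{CNP}. Describing tours of a plane graph by sets of faces is classical, and we do not claim Lemma~\ref{lem:tours} as new; see~\cite{CNP,SS} for earlier studies of the tours of Halin graphs. The separation argument in its proof is the one used for Theorem~4.1 of~\cite{WPS}, where the cost is also distributed over short subpaths. Taking a window of bits as a state is the device of the Viterbi algorithm~\cite{Vit}. Combining state-to-state tables along a tree follows the construction of Bar-Hillel, Perles and Shamir~\cite{BPS} for grammars and automata. Our contribution is to combine these in the binary encoding, where the compatibility conditions of~\cite{WPS} become matrix multiplication.

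Section~\ref{sec:not} describes the tours of a Halin graph. Section~\ref{sec:qtsp} draws two short consequences for QTSP. Section~\ref{sec:alg} proves the main theorem and its extension, and depends only on Section~\ref{sec:not}.

\section{Notations and definitions}\label{sec:not}

A \emph{Halin graph} $H=T\cup C$ consists of a plane tree $T$, with at least four nodes and none of degree two, and a cycle $C$ that joins the leaves of $T$ in their plane order and bounds the outer face. The other nodes of $T$ are \emph{internal}. As in~\cite{WPS}, we take $H$ to be given in this form, which can in any case be computed in linear time~\cite{Epp}.

Let $u_0,\ldots,u_{m-1}$ be the leaves in order along $C$, with indices modulo $m$. Define two \emph{pieces} from $u_i$ to $u_{i+1}$: the edge $P_i^0$ of $C$ and the path $P_i^1$ in $T$. Each $x\in\{0,1\}^m$ gives a closed walk
\[
\tau(x)=P_0^{x_0}P_1^{x_1}\cdots P_{m-1}^{x_{m-1}}.
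\]

Root $T$ at the leaf $u_0$, and let $r$ be its only child. For $v\ne u_0$, the leaves of the subtree rooted at $v$ are consecutive, say $u_{a+1},\ldots,u_b$ with $0\le a<b\le m-1$. Put $I(v)=[a,b]$. Thus $I(u_i)=[i-1,i]$ and $I(r)=[0,m-1]$. The edge from $v$ to its parent lies on $P_a^1$ and $P_b^1$ and on no other piece. Hence the pieces have $m+2(n-1)$ edges in total, and one depth-first traversal of $T$ lists them in $O(n)$ time.

Let $v$ be internal, with children $v_1,\ldots,v_d$ in plane order. There are indices $i_0<\cdots<i_d$ such that
\[
I(v_j)=[i_{j-1},i_j]\quad(1\le j\le d),\qquad I(v)=[i_0,i_d].
\]
The path $P_i^1$ contains $v$ exactly when $u_i$ and $u_{i+1}$ are in different components of $T-v$, that is, when $i\in\{i_0,\ldots,i_d\}$. So $\tau(x)$ visits $v$ exactly once if and only if
\begin{equation}\label{eq:node}
x_{i_0}+x_{i_1}+\cdots+x_{i_d}=1.
\end{equation}
We call this the \emph{equation of $v$}.

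\begin{lemma}\label{lem:tours}
The tours of $H$ are exactly the walks $\tau(x)$ for which $x$ satisfies the equation of every internal node.
\end{lemma}

\begin{proof}
The walk $\tau(x)$ visits each leaf once, so it is a tour precisely when all the equations hold. It remains to show that every tour $\tau$ has the form $\tau(x)$.

Cut $\tau$ at the leaves into $m$ paths. Each such path $Q$ is an edge of $C$ or a path in $T$. Suppose that the ends of $Q$ are not adjacent on $C$. Then $Q$ runs across the disc bounded by $C$ and has a leaf on each side, so $H-V(Q)$ is disconnected. This is impossible, since $\tau-V(Q)$ is a path through all of its nodes. Thus each $Q$ is a piece, and leaves that are successive on $\tau$ are adjacent on $C$. Suitably oriented, $\tau$ therefore meets the leaves in the order $u_0,\ldots,u_{m-1}$, as required.
\end{proof}

The vector $x$ is determined by the tour, since $x_i=1$ exactly when the tour omits the edge $(u_i,u_{i+1})$.

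\section{Complexity of QTSP on Halin graphs}\label{sec:qtsp}

This section concerns large $k$ and is not needed for the algorithm. As in the reductions of~\cite{WP,WPS}, a choice is recorded by the edge that a tour omits from a small gadget.

Take a node $w$ whose neighbours, in plane order, are two leaves $u,u'$ and internal nodes $w_1,\ldots,w_p$. Attach $d+1$ leaves to each $w_j$. The resulting Halin graph $H_{p,d}$ has $n=p(d+2)+3$ nodes. Let $h=(u,u')$, and let $B_j$ be the set of $d$ edges of $C$ that join leaves of $w_j$. If a tour omits $h$, the equation of $w$ forces it to use every other edge of $C$ outside the sets $B_j$. The equation of $w_j$ then says that it omits exactly one edge of $B_j$. By Lemma~\ref{lem:tours}, the tours that omit $h$ correspond to the $d^p$ ways of choosing one edge from each $B_j$.

\begin{theorem}[Woods~\cite{Woods}]
QTSP is NP-hard on Halin graphs, even if all costs are $0$ or $1$.
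\end{theorem}

\begin{proof}
We reduce from minimum vertex cover, which is NP-hard~\cite{Karp}. Given a graph $G$ on $\{1,\ldots,p\}$, take $H_{p,2}$, and let $f_j$ and $f'_j$ join $w_j$ to its first and last leaf. A tour that omits $h$ uses exactly one of $f_j,f'_j$, and these choices are independent. Put $c(f_j)=1$ for all $j$, $q(f'_i,f'_j)=1$ for each edge $(i,j)$ of $G$, and $q(h,e)=1$ for all $e\ne h$. All other costs are $0$.

A tour that uses $h$ costs at least $n-1>p$. Any other tour $\tau$ costs $|U|$ plus the number of edges of $G$ not covered by $U=\{j:f_j\in\tau\}$. Adding to $U$ one end of each uncovered edge gives a cover, so the optimal cost is the minimum size of a vertex cover.
\end{proof}

\begin{theorem}\label{thm:bqp}
Suppose that TSP($k$) with nonnegative costs can be solved on Halin graphs in $O(n2^{(k-1)/2})$ time, uniformly in $n$ and $k$. Then any quadratic polynomial can be minimized over $\{0,1\}^N$ in $O(N2^{3N/4})$ time.
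\end{theorem}

\begin{proof}
We may assume that $N=2p$. Take $H_{p,4}$ and label the edges of each $B_j$ by $00,01,10,11$. Let $y_{j,\alpha\beta}\in\{0,1\}$ indicate whether a tour uses the edge of $B_j$ labelled $\alpha\beta$, and put
\[
z_{2j-1}=2-y_{j,10}-y_{j,11},\qquad z_{2j}=2-y_{j,01}-y_{j,11}.
\]
For a tour that omits $h$, the pair $(z_{2j-1},z_{2j})$ is the label of the omitted edge of $B_j$. So these tours correspond to the vectors $z\in\{0,1\}^N$. Substituting into the given polynomial and using $y^2=y$ produces, up to an additive constant, a QTSP objective. Make $c(h)$ larger than twice the sum of the absolute values of the other costs, so that optimal tours omit $h$. Then add one constant to all costs to make them nonnegative, which affects all tours equally. This takes $O(N^2)$ time. As $n=6p+3$, the result is an instance of TSP($k$) with $k=3p+2$, and $n2^{(k-1)/2}=O(N2^{3N/4})$.
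\end{proof}

We know of no such algorithm for arbitrary coefficients. The method of Williams~\cite{Wil} reduces the problem to a $(\min,+)$ product of matrices of order $2^{N/3}$. It would need exponent $9/4$ for that product, whereas the recent subcubic algorithm of~\cite{AV} has exponent just below $3$.

\section{Complexity of $k$-neighbour TSP on Halin graphs}\label{sec:alg}

Our matrices have entries in $\mathbb R\cup\{\infty\}$ and are multiplied by the associative $(\min,+)$ rule
\[
(AB)[s,t]=\min_{s'}\bigl(A[s,s']+B[s',t]\bigr).
\]
The minimum of two matrices is taken entry by entry, and a minimum over the empty set is $\infty$. We set $q(e,e)=0$, so that the charges below are defined on all walks.

\subsection{TSP(3) on Halin graphs}

If $n=4$ there are only three tours, so assume that $n\ge5$. Along a walk with successive edges $e_\ell$, give $e_\ell$ the \emph{charge}
\[
c(e_\ell)+q(e_{\ell-1},e_\ell)+q(e_{\ell-2},e_\ell).
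\]
Around a tour $\tau$, read cyclically, each pair in $\delta(3,\tau)$ is charged once, so the charges sum to $\cost(\tau)$. For bits $\alpha,\beta,\gamma$, let $g_i(\alpha,\beta,\gamma)$ be the total charge of the last piece of the walk $P_{i-2}^\alpha P_{i-1}^\beta P_i^\gamma$. This is well defined because at least two edges precede that piece. For every tour $\tau(x)$ we then have
\begin{equation}\label{eq:cost}
\cost(\tau(x))=\sum_{i=0}^{m-1}g_i(x_{i-2},x_{i-1},x_i).
\end{equation}

Call the elements of $S=\{0,1\}^2$ \emph{states}, and call the last coordinate of a state its \emph{bit}. Define $S\times S$ matrices $A_0,\ldots,A_{m-1}$ by
\[
A_i[(\alpha,\beta),(\beta,\gamma)]=g_i(\alpha,\beta,\gamma),
\]
with all other entries $\infty$. Consider the following problem over sequences $(s_0,\ldots,s_{m-1})\in S^m$, where $s_{-1}=s_{m-1}$:
\begin{eqnarray*}
\mathrm{SEQ}: &\text{Minimize}& \sum_{i=0}^{m-1}A_i[s_{i-1},s_i]\\
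&\text{Subject to}& \text{the bits $x_i$ of the states $s_i$ satisfy the equation of every internal node.}
\end{eqnarray*}

\begin{lemma}\label{lem:seq}
The map $(s_i)\mapsto\tau(x)$ is a cost-preserving bijection from the feasible solutions of SEQ with finite value to the tours of $H$.
\end{lemma}

\begin{proof}
The value is finite exactly when each $s_i$ arises from $s_{i-1}$ by dropping the first coordinate and appending $x_i$, that is, when $s_i=(x_{i-1},x_i)$ for all $i$. Now apply Lemma~\ref{lem:tours} and~\eqref{eq:cost}.
\end{proof}

We solve SEQ one subtree at a time. Let $v\ne u_0$ and $I(v)=[a,b]$. The equations of the internal nodes in the subtree rooted at $v$ involve only $x_a,\ldots,x_b$. Define
\[
M_v[s,t]=\min\sum_{i=a+1}^{b}A_i[s_{i-1},s_i],
\]
where the minimum is over all sequences of states $s=s_a,s_{a+1},\ldots,s_b=t$ whose bits satisfy those equations. For a leaf this gives $M_{u_i}=A_i$. The subtree rooted at $r$ contains every internal node, and its sum lacks only the term $A_0[s_{m-1},s_0]$. Hence the optimal value of SEQ is
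\begin{equation}\label{eq:opt}
\min_{s,t\in S}\bigl(M_r[s,t]+A_0[t,s]\bigr).
\end{equation}

For $\beta\in\{0,1\}$, let $D_\beta[s,s]=0$ when $s$ has bit $\beta$, and let all other entries of $D_\beta$ be $\infty$. Multiplying on the right by $D_\beta$ keeps the columns whose state has bit $\beta$ and sets the others to $\infty$.

\begin{lemma}\label{lem:rec}
Let $v$ be an internal node with children $v_1,\ldots,v_d$ in plane order. Put $X_0=D_0$, $Y_0=D_1$ and, for $j=1,\ldots,d$,
\begin{equation}\label{eq:rec}
X_j=X_{j-1}M_{v_j}D_0,\qquad
Y_j=\min\bigl\{Y_{j-1}M_{v_j}D_0,\;X_{j-1}M_{v_j}D_1\bigr\}.
\end{equation}
Then $M_v=Y_d$.
\end{lemma}

\begin{proof}
In the definition of $M_v[s,t]$, fix the states $t_j=s_{i_j}$ at the indices $i_0,\ldots,i_d$ of~\eqref{eq:node}. The equation of $v$ says that exactly one of them has bit $1$. Every other equation, and every term of the sum, belongs to the problem of a single child. These problems share only the fixed states, so they can be minimized separately. Therefore $M_v[s,t]$ is the minimum of
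\[
M_{v_1}[t_0,t_1]+M_{v_2}[t_1,t_2]+\cdots+M_{v_d}[t_{d-1},t_d]
\]
over the sequences $s=t_0,\ldots,t_d=t$ in which exactly one state has bit $1$.

By induction on $j$, the entries $X_j[s,t]$ and $Y_j[s,t]$ are the minima of the sum of the first $j$ terms over the sequences $s=t_0,\ldots,t_j=t$ in which no state, respectively exactly one state, has bit $1$. Indeed, this holds for $j=0$, and the two alternatives in the formula for $Y_j$ say that the state with bit $1$ comes before $t_j$ or is $t_j$. Taking $j=d$ completes the proof.
\end{proof}

The complete algorithm is as follows.

\medskip
\noindent\textbf{Algorithm 1.} \emph{Input:} a Halin graph $H=T\cup C$ and costs $c,q$.
\begin{enumerate}
\item List the pieces and compute $A_0,\ldots,A_{m-1}$. Set $M_{u_i}=A_i$ for $1\le i\le m-1$.
\item Compute $M_v$ by~\eqref{eq:rec} for each internal node $v$, children first, recording where each minimum is attained.
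\item Find $s,t$ attaining~\eqref{eq:opt}, follow the records back to obtain $s_0,\ldots,s_{m-1}$, and return $\tau(x)$ for their bits $x$.
\end{enumerate}

\begin{theorem}[Woods, Punnen and Stephen~\cite{WPS}]\label{thm:main}
TSP(3) can be solved in $O(n)$ time on a Halin graph with $n$ nodes.
\end{theorem}

\begin{proof}
Algorithm 1 returns an optimal tour by Lemmas~\ref{lem:seq} and~\ref{lem:rec} and formula~\eqref{eq:opt}. Each value $g_i(\alpha,\beta,\gamma)$ is computed from $P_i^\gamma$ and the two edges before it. The pieces have total length $O(n)$, so Step 1 takes $O(n)$ time. Step 2 performs a bounded number of operations on $4\times4$ matrices for each edge of $T$. In Step 3, retracing~\eqref{eq:rec} from an entry of $M_v$ gives $t_0,\ldots,t_d$ in $O(d)$ time, and hence one entry to retrace for each child. So Steps 2 and 3 also take $O(n)$ time.
\end{proof}

\subsection{TSP($k$)}

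For general $k$, only the length of a state changes.

\begin{theorem}\label{thm:k}
For all $k\ge1$, TSP($k$) can be solved in $O(8^kn)$ time on a Halin graph with $n$ nodes. This is linear for fixed $k$ and polynomial for $k=O(\log n)$.
\end{theorem}

\begin{proof}
Since TSP(1) is TSP(2) with $q=0$, let $k\ge2$. If $n<2k-1$, test and evaluate all $2^m<4^k$ walks $\tau(x)$, each in time $O(n^2)=O(kn)$. So assume that $n\ge2k-1$.

Give $e_\ell$ the charge $c(e_\ell)+\sum_{j=1}^{k-1}q(e_{\ell-j},e_\ell)$. As $k-1<n/2$, each pair in $\delta(k,\tau)$ is charged once around a tour $\tau$. Let $g_i(\beta_1,\ldots,\beta_k)$ be the total charge of the last piece of $P_{i-k+1}^{\beta_1}\cdots P_i^{\beta_k}$, which is preceded by at least $k-1$ edges. Then every tour satisfies $\cost(\tau(x))=\sum_i g_i(x_{i-k+1},\ldots,x_i)$. Take $S=\{0,1\}^{k-1}$ and
\[
A_i[(\beta_1,\ldots,\beta_{k-1}),(\beta_2,\ldots,\beta_k)]=g_i(\beta_1,\ldots,\beta_k),
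\]
with all other entries $\infty$. A sequence of states now has finite value exactly when $s_i=(x_{i-k+2},\ldots,x_i)$ for all $i$, so Lemma~\ref{lem:seq} still holds. Formula~\eqref{eq:opt} and Lemma~\ref{lem:rec} use only that $S$ is finite and that each state has a bit. Hence Algorithm 1 remains correct. The values of all the $g_i$ take $O(k2^kn)$ time to compute, and each of the $O(n)$ matrix operations takes $O(|S|^3)=O(8^k)$ time.
\end{proof}

\section{Conclusions}

Writing a tour of a Halin graph as one bit for each edge of the outer cycle reduces TSP($k$) to the recurrence~\eqref{eq:rec}. This gives the linear time theorem of~\cite{WPS} for $k=3$ and polynomial time for $k=O(\log n)$. We have not tried to optimize the base $8$ in Theorem~\ref{thm:k}, although Theorem~\ref{thm:bqp} suggests that $\sqrt2$ will be hard to reach. The encoding relies on the plane structure of a Halin graph, and we make no claim about the wider, fully reducible classes discussed in~\cite{WPS}.

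\begin{thebibliography}{99}

\bibitem{AV} J.~Alman and V.~Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

\bibitem{BPS} Y.~Bar-Hillel, M.~Perles and E.~Shamir. On formal properties of simple phrase structure grammars. \emph{Z. Phonetik Sprachwiss. Kommunikationsforsch.}, 14:143--172, 1961.

\bibitem{CNP} G.~Cornu\'ejols, D.~Naddef and W.~R. Pulleyblank. Halin graphs and the travelling salesman problem. \emph{Math. Programming}, 26:287--294, 1983.

\bibitem{Epp} D.~Eppstein. Simple recognition of Halin graphs and their generalizations. \emph{J. Graph Algorithms Appl.}, 20(2):323--346, 2016.

\bibitem{JM} G.~J\"ager and P.~Molitor. Algorithms and experimental study for the traveling salesman problem of second order. In \emph{COCOA 2008}, LNCS 5165, pages 211--224. Springer, 2008.

\bibitem{Karp} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

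\bibitem{PPK} J.~M. Phillips, A.~P. Punnen and S.~N. Kabadi. A linear time algorithm for the bottleneck traveling salesman problem on a Halin graph. \emph{Inform. Process. Lett.}, 67(2):105--110, 1998.

\bibitem{SS} M.~Skowro\'nska and M.~M. Sys{\l}o. Hamiltonian cycles in skirted trees. \emph{Zastos. Mat.}, 19:599--610, 1987.

\bibitem{Vit} A.~J. Viterbi. Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. \emph{IEEE Trans. Inform. Theory}, 13(2):260--269, 1967.

\bibitem{Wil} R.~Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoret. Comput. Sci.}, 348:357--365, 2005.

\bibitem{Woods} B.~Woods. M.Sc. thesis, Simon Fraser University, 2010.

\bibitem{WP} B.~Woods and A.~Punnen. A class of exponential neighbourhoods for the quadratic travelling salesman problem. arXiv:1705.05393, 2017.

\bibitem{WPS} B.~Woods, A.~Punnen and T.~Stephen. A linear time algorithm for the 3-neighbour Travelling Salesman Problem on a Halin graph and extensions. arXiv:1504.02151, 2015.

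\end{thebibliography}

\end{document}
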